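\documentclass[11pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\cov}{\mathsf{cov}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}
\title{A Short Proof of the Second-Order Rates for Conditional Rate-Distortion of Finite-Alphabet and Gaussian Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Le, Tan and Motani showed that the second-order rate for lossy coding of a finite-alphabet memoryless source, with side information at both terminals, is $\sqrt V Q^{-1}(\epsilon)$, where $V$ is the variance of the conditional $D$-tilted information. This paper gives a short, self-contained proof. It covers every $\epsilon\in(0,1)$ and every distortion level at which the rate-distortion function is differentiable, as the definition of $V$ requires. The idea is to reserve the last $O(\sqrt n)$ letters of the block for cancelling the fluctuation in the distortion of the others. The only probabilistic estimates then needed are Chebyshev's inequality, the weak law of large numbers and the i.i.d.\ central limit theorem. The same proof gives the quadratic Gaussian theorem at positive rates. For stationary, irreducible, aperiodic Markov sources on finite alphabets, it gives the upper bound stated by Le, Tan and Motani; an example shows that the matching lower bound is false in general.
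\end{abstract}

\section{Introduction}
The rate-distortion function tells how far a long source block can be compressed when some distortion is tolerated \cite{Shannon59}. If the encoder and the decoder both observe a second, correlated sequence, the answer is the conditional rate-distortion function $R(D)$ \cite{Berger71,Gray72}.

At blocklength $n$, with the distortion allowed to exceed $D$ with probability $\epsilon$, the limit $R(D)$ needs a correction. Le, Tan and Motani \cite{LTM} showed, for finite-alphabet and for Gaussian memoryless sources, that the best code size $M_n$ satisfies
\begin{equation}
\log M_n=nR(D)+\sqrt{nV}\,Q^{-1}(\epsilon)+o(\sqrt n). \label{eq:main}
\end{equation}
The converse half of \eqref{eq:main} takes a few lines. The work lies in achievability, and the purpose of this paper is to reduce that half to Shannon's first-order argument.

\subsection{Related Works}
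Without side information, \eqref{eq:main} is due to Ingber and Kochman \cite{IK11} and to Kostina and Verd\'u \cite{KV12}. For finite alphabets, the former use type covering and expand the rate-distortion function in the source distribution. The latter refine the estimates of Yang and Zhang \cite{YZ99} and Kontoyiannis \cite{Kon00} for the probability of a distortion ball. Their key step is to show, for each typical source word, that a tilted distribution gives mass of order $n^{-1/2}$ to a thin distortion shell.

The finite-alphabet proof in \cite{LTM} rests on such a shell estimate, for which it refers to \cite[Lemma 4]{KV12}. The Gaussian proof there is separate and uses areas of spherical caps. Tan \cite{Tan26} has recently found the third-order term for finite alphabets without side information, using the Yang--Zhang estimate and a quantitative delta method for achievability.

Two earlier ideas are close to ours. First, Li and Li \cite{LL25} perturb the test channel according to the type of the source word. They analyze this through a theory of type deviation convergence, and obtain a Wyner--Ziv bound that contains the achievability of the ordinary dispersion. Zhou \cite{Zhou26} extends their construction. Second, Mahmood and Wagner \cite{MW21} repair a reproduction that narrowly misses its target by describing replacements for some of its symbols.

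We also adapt the test channel, and we also make a repair. However, we adapt to one scalar, the distortion accumulated so far, and we repair by coding a short final segment at a different distortion level. We have not found this argument in the literature.

\subsection{Main Contributions}
\begin{itemize}
\item We prove the main theorem of \cite{LTM}, on finite-alphabet memoryless sources, wherever $R$ is differentiable. The proof uses no shell estimate, no types and no Berry--Esseen theorem. It includes the case $V=0$, and it does not need the uniqueness of the optimal test channel assumed in \cite{LTM}.
\item We deduce the Gaussian theorem of \cite{LTM}, for squared error and positive rate, from the same argument.
\item For stationary, irreducible, aperiodic Markov sources on finite alphabets, we prove the achievability half of \cite[Theorem 3]{LTM}. We prove its converse half when the source is memoryless given the side information, and we show that the converse can fail otherwise.
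\end{itemize}
Our three lemmas are known results or small variants of them. They are credited where they appear and are proved in full. The new step is in Section~\ref{sec:proof1}.

\subsection{Paper Outline}
Section~\ref{sec:def} fixes the setting, and Section~\ref{sec:oneshot} proves two bounds for a fixed blocklength. Sections~\ref{sec:dms}, \ref{sec:gauss} and \ref{sec:markov} state the results for the three source models. The remaining proofs are in Section~\ref{sec:app}.

\section{Problem formulation and definitions}\label{sec:def}
The source, the side information and the reproduction take values in $\mathcal X$, $\mathcal S$ and $\mathcal Y$. These sets are finite, except in the Gaussian model, where they equal $\mathbb R$. In the finite case we ignore values of $s$ and of $(x,s)$ that have probability zero. Given $d:\mathcal X\times\mathcal Y\to[0,\infty)$, put $d(x^n,y^n)=\frac1n\sum_{i=1}^n d(x_i,y_i)$. Logarithms are natural, $Q$ is the standard Gaussian tail function, $h$ is the binary entropy, and $\epsilon\in(0,1)$.

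\begin{definition}
An $(M_n,n,D,\epsilon_n)$-code is a pair of maps $\phi:\mathcal X^n\times\mathcal S^n\to\{1,\dots,M_n\}$ and $\psi:\{1,\dots,M_n\}\times\mathcal S^n\to\mathcal Y^n$ with
\[
\Pr\big[d\big(X^n,\psi(\phi(X^n,S^n),S^n)\big)>D\big]\le\epsilon_n .
\]
\end{definition}

\begin{definition}
Call $L\in\mathbb R$ \emph{achievable} at $(\epsilon,D,\kappa)$ if some sequence of $(M_n,n,D,\epsilon_n)$-codes has
\[
\limsup_{n\to\infty}\frac{\log M_n-n\kappa}{\sqrt n}\le L,\qquad \limsup_{n\to\infty}\epsilon_n\le\epsilon .
\]
The infimum of these numbers is $L^*(\epsilon,D,\kappa)$.
\end{definition}

\begin{definition}
For a law $P_{XS}$, the conditional rate-distortion function is
\[
R(\Delta)=R(X;\Delta|S)=\min\{I(X;Y|S):\ \E\, d(X,Y)\le\Delta\},
\]
where the minimum runs over test channels $P_{Y|XS}$. A level $D$ is \emph{regular} if $R$ is finite near $D$ and differentiable at $D$. We then put $\lambda=-R'(D)$.
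\end{definition}

The function $R$ is nonincreasing, so $\lambda\ge0$. It is convex because $I(X;Y|S)$ is convex in the test channel. Regularity is implicit in \cite{LTM}, where the tilted information is defined through $R'(D)$. We use the standard sign convention for $\lambda$ \cite{KV12}.

\begin{definition}
Let $D$ be regular and let $W$ be any test channel attaining $R(D)$. Let $(X,S,Y)\sim P_{XS}W$, and write $q=P_{Y|S}$ and $\bar D=\E\,d(X,Y)\le D$. The information density and the conditional $D$-tilted information are
\[
\imath(x;y|s)=\log\frac{\mathrm dW(\cdot|x,s)}{\mathrm dq(\cdot|s)}(y),\qquad
j(x,s)=-\log\int e^{\lambda(D-d(x,y))}\,q(\mathrm dy|s).
\]
We set $V=\var[j(X,S)]$.
\end{definition}

The next lemma contains the classical optimality conditions \cite[Section 9.4]{Gallager68}, \cite{Csiszar74}, in the conditional form of \cite{KVCISS}. Put $D_{\min}=\E\min_y d(X,y)$ and $D_{\max}=\sum_s\min_y\sum_xP_{XS}(x,s)d(x,y)$.

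\begin{lemma}\label{lem:tilt}
Let the alphabets be finite. Every $D>D_{\min}$ other than $D_{\max}$ is regular. At every regular $D$ the following hold.
\begin{enumerate}
\item[(a)] $\imath(X;Y|S)=j(X,S)-\lambda\big(d(X,Y)-\bar D\big)$ almost surely, and $\E\,j(X,S)=R(D)$.
\item[(b)] $\E\big[e^{j(X,s)+\lambda(D-d(X,y))}\,\big|\,S=s\big]\le1$ for all $s$ and $y$.
\end{enumerate}
\end{lemma}
The proof is in Section~\ref{sec:prooftilt}.

\section{Non-Asymptotic Bounds}\label{sec:oneshot}
The first bound is Shannon's random coding bound \cite{Shannon59}, \cite[Theorem 1]{KV12}, applied to a union of codebooks.

\begin{lemma}[Achievability]\label{lem:ach}
Let $\cU$ be a finite set, and let $Y^n(u)$, $u\in\cU$, be random words in $\mathcal Y^n$, all jointly distributed with $(X^n,S^n)$. Suppose that, given $(X^n,S^n)=(x^n,s^n)$, the word $Y^n(u)$ has density $f_u(\cdot|x^n,s^n)$ with respect to a probability law $\nu_u(\cdot|s^n)$. For $a\in\mathbb R$, define the events
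\[
E_u=\big\{d(X^n,Y^n(u))\le D,\ \ \log f_u(Y^n(u)|X^n,S^n)\le a\big\}.
\]
Then for every integer $N\ge1$ there is a $(|\cU|N,n,D,\epsilon_n)$-code with
\[
\epsilon_n\le 1-\Pr\Big[\bigcup_u E_u\Big]+\exp(-Ne^{-a}).
\]
\end{lemma}
\begin{proof}
For each $s^n$, independently draw $N$ words from each law $\nu_u(\cdot|s^n)$. The encoder sends the index of a word of least distortion.

Fix $(x^n,s^n)$ and let $B=\{y^n:d(x^n,y^n)\le D\}$. Integrating $f_u$ over $B\cap\{f_u\le e^a\}$ gives $\Pr[E_u|x^n,s^n]\le e^a\nu_u(B|s^n)$. Hence $p=\Pr[\bigcup_uE_u|x^n,s^n]$ is at most $e^a\sum_u\nu_u(B|s^n)$. The probability that no word falls in $B$ is therefore
\[
\prod_u\big(1-\nu_u(B|s^n)\big)^N\le\exp(-Ne^{-a}p)\le1-p+\exp(-Ne^{-a}),
\]
where the last step uses convexity in $p\in[0,1]$. Average over $(X^n,S^n)$ and fix codebooks that do at least as well as the average. On real alphabets, generate each word as a measurable function of $s^n$ and an independent seed, and fix the seeds.
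\end{proof}

The second bound is the converse of Kostina and Verd\'u \cite{KV12,KVCISS}.

\begin{lemma}[Converse]\label{lem:conv}
Suppose that $P_{X^n|S^n}=\prod_{i=1}^nP_{X|S}$ and that property (b) of Lemma~\ref{lem:tilt} holds. Then for every $(M_n,n,D,\epsilon_n)$-code and every $a\in\mathbb R$,
\[
\epsilon_n\ge\Pr\Big[\sum_{i=1}^nj(X_i,S_i)>a\Big]-M_ne^{-a}.
\]
\end{lemma}
\begin{proof}
Write $\psi_i$ for the $i$th letter of the decoder output, and consider
\[
F=\sum_{k=1}^{M_n}\ \prod_{i=1}^n e^{j(X_i,S_i)+\lambda(D-d(X_i,\psi_i(k,S^n)))}.
\]
Given $S^n$, the factors in each product are independent and have mean at most one. So $\E F\le M_n$, and $\Pr[F>e^a]\le M_ne^{-a}$. If $\sum_ij(X_i,S_i)>a$ and the code meets the distortion level, then the term with $k=\phi(X^n,S^n)$ alone exceeds $e^a$.
\end{proof}

\section{Discrete memoryless source with i.i.d.\ side information}\label{sec:dms}
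Here the pairs $(X_i,S_i)$ are i.i.d.\ with law $P_{XS}$. The following is \cite[Theorem 1]{LTM}.

\begin{theorem}\label{thm:dms}
For a memoryless pair on finite alphabets, every regular $D$ and every $\epsilon\in(0,1)$,
\[
L^*(\epsilon,D,R(D))=\sqrt V\,Q^{-1}(\epsilon).
\]
\end{theorem}
The proof is in Section~\ref{sec:proof1}.

\subsection{Remarks concerning Theorem \ref{thm:dms}}
\begin{enumerate}
\item The idea of the proof is as follows. Pass the source through $W$. Let $\sqrt n\,T$ be the fluctuation of the total distortion and $\sqrt n\,J$ that of the total tilted information. By Lemma~\ref{lem:tilt}(a), the information density fluctuates by $\sqrt n(J-\lambda T)$. The term $T$ is what prevents a direct use of Shannon's bound.

Now code the last $A\sqrt n$ letters at level $D-T/A$, where $A$ is a large constant. This cancels the distortion fluctuation, whatever its sign. It changes the information by
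\[
A\sqrt n\,[R(D-T/A)-R(D)]\approx\sqrt n\,\lambda T,
\]
so only $\sqrt n\,J$ remains. The final segment is so short that its own fluctuations are $o(\sqrt n)$ by the law of large numbers.

\item A shell estimate is a local bound for a sum of non-identically distributed terms. It needs a positive conditional variance and uniformity over typical source words. In our proof, every limit theorem is applied to an unconditioned i.i.d.\ sum, and only finitely many test channels occur, none depending on $n$.

\item The argument gives the remainder $o(\sqrt n)$ in \eqref{eq:main}, which is what Theorem~\ref{thm:dms} asserts. It does not give the logarithmic remainders obtained without side information in \cite{KV12,Tan26}.
\end{enumerate}

\section{Gaussian memoryless source with i.i.d.\ side information}\label{sec:gauss}
Let $X_i\sim\mathcal N(0,\sigma_X^2)$ and $Z_i\sim\mathcal N(0,\sigma_Z^2)$ all be independent. Let $S_i=X_i+Z_i$ and $d(x,y)=(x-y)^2$. The variance of $X_i$ given $S_i$ is $\sigma^2=\sigma_X^2\sigma_Z^2/(\sigma_X^2+\sigma_Z^2)$. The following is \cite[Theorem 2]{LTM}.

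\begin{theorem}\label{thm:gauss}
In this model, for $0<D<\sigma^2$ and $\epsilon\in(0,1)$, we have $R(D)=\frac12\log(\sigma^2/D)$ and
\[
L^*(\epsilon,D,R(D))=\sqrt{1/2}\;Q^{-1}(\epsilon).
\]
\end{theorem}
Section~\ref{sec:proof2} proves this by checking properties (a) and (b) directly.

\section{Markov source with Markov side information}\label{sec:markov}
Let all three alphabets be finite, and let $(X_i,S_i)_{i\ge1}$ be a stationary, irreducible, aperiodic Markov chain. Compute $R$, $j$ and $V$ from its one-letter law $P_{XS}$, and put
\[
V_\infty=V+2\sum_{k\ge1}\cov\big[j(X_1,S_1),\,j(X_{1+k},S_{1+k})\big].
\]

\begin{theorem}\label{thm:markov}
For such a chain, every regular $D$ and every $\epsilon\in(0,1)$,
\[
L^*(\epsilon,D,R(D))\le\sqrt{V_\infty}\,Q^{-1}(\epsilon).
\]
Equality holds if $P_{X^n|S^n}=\prod_{i=1}^nP_{X|S}$ for all $n$.
\end{theorem}
The proof is in Section~\ref{sec:proof3}.

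\subsection{Remarks concerning Theorem \ref{thm:markov}}
Equality is stated for all such chains in \cite[Theorem 3]{LTM}. That statement is false, because memory can lower the first-order rate. The converse proof there replaces the tilted information of the block by the sum of the one-letter terms, a step that is not valid for general Markov sources.

\begin{example}
Let $S_i$ be constant, let $d$ be the Hamming distortion on $\{0,1\}$, and let $0<D<c<1/2$. Draw $X_1$ from Bernoulli$(c)$. At each later step, redraw the letter from this law with probability $p$, and otherwise keep it. Then $R(D)=h(c)-h(D)>0$ for every $p$. Choose $p\in(0,1/4)$ with $h(2p)<R(D)$.

With probability tending to one, $X^n$ changes value at most $2pn$ times. There are at most $2e^{nh(2p)}$ such words, and a code can list them all. Hence $L^*(\epsilon,D,R(D))=-\infty$, although $V_\infty$ is finite.
\end{example}

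\section{Conclusion}
Under an optimal test channel, information and distortion trade against each other at the rate $\lambda$. A move along the rate-distortion curve trades them at the same rate. A short final segment can therefore undo the first trade by means of the second. For the two memoryless models considered here, this turns Shannon's random coding argument into a proof of the exact second-order rate.

\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma \ref{lem:tilt}}\label{sec:prooftilt}
Let $D>D_{\min}$, and let $-\lambda\le0$ be the slope of any supporting line of $R$ at $D$. For a conditional law $r(y|s)$, define
\[
j_r(x,s)=-\log\sum_yr(y|s)e^{\lambda(D-d(x,y))},\qquad
K_r(y|x,s)=r(y|s)\,e^{j_r(x,s)+\lambda(D-d(x,y))}.
\]
Then $K_r$ is a test channel, and $j=j_q$. For any test channel $K$ that vanishes wherever $r$ does,
\begin{equation}
\E_K\Big[\log\frac Kr\Big]+\lambda(\E_Kd-D)=\E\,j_r+\E_K\Big[\log\frac K{K_r}\Big]. \label{eq:identity}
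\end{equation}
By nonnegativity of relative entropy, $\E_K\log(K/r)\ge I_K(X;Y|S)\ge R(\E_Kd)$. The supporting line then shows that the left side of \eqref{eq:identity} is at least $R(D)$. Taking $K=K_r$, we get
\begin{equation}
\E\,j_r\ge R(D)\quad\text{for every }r. \label{eq:min}
\end{equation}

Next take $K=W$ and $r=q$. The left side of \eqref{eq:identity} is $R(D)+\lambda(\bar D-D)\le R(D)$. The right side is $\E j\ge R(D)$ plus a relative entropy. Therefore $\lambda\bar D=\lambda D$, $\E j=R(D)$ and $W=K_q$. This proves (a).

By \eqref{eq:min}, $q$ minimizes $\E j_r$. Fix $s$ and $y$, and replace $q(\cdot|s)$ by $(1-\theta)q(\cdot|s)+\theta 1_{\{y\}}$. The right derivative of $\E j_r$ at $\theta=0$ is
\[
P_S(s)\Big(1-\E\big[e^{j(X,s)+\lambda(D-d(X,y))}\,\big|\,S=s\big]\Big).
\]
It must be nonnegative, which proves (b).

Finally, suppose that $R$ has two supporting slopes at $D$. Then $W=K_q$ holds for both. Dividing the two formulas shows that, for each $(x,s)$, the function $d(x,\cdot)$ is constant on the support of $q(\cdot|s)$. Hence $W(\cdot|x,s)=q(\cdot|s)$, and so $D\ge\bar D\ge D_{\max}$. Since $R$ vanishes on $[D_{\max},\infty)$, this leaves only $D=D_{\max}$. \qed

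\subsection{Proof of Theorem \ref{thm:dms}}\label{sec:proof1}
Write $L_0=\sqrt V Q^{-1}(\epsilon)$ and let $G\sim\mathcal N(0,V)$. If $\ell/n\to1$ and $t\ne L_0$, the central limit theorem gives
\begin{equation}
\Pr\Big[\frac1{\sqrt n}\sum_{i=1}^{\ell}\big(j(X_i,S_i)-R(D)\big)>t\Big]\longrightarrow\Pr[G>t]. \label{eq:clt}
\end{equation}
The limit is below $\epsilon$ for $t>L_0$ and above $\epsilon$ for $t<L_0$. All of this remains true when $V=0$, since the sum, $G$ and $L_0$ are then zero.

\subsubsection{Achievability proof of Theorem \ref{thm:dms}}
Fix $t>L_0$ and let $v=\var[d(X,Y)]$. Take any $\delta\in(0,1)$ with $\Pr[G>t]+v\delta^2\le\epsilon$. We show that
\[
L=t+2(\lambda+1)\delta
\]
is achievable. Letting $\delta\downarrow0$ and then $t\downarrow L_0$ gives $L^*\le L_0$.

\emph{The candidate words.} Let $\cU$ be the finite set of integer multiples of $\delta$ in $[-1/\delta,\,1/\delta+2]$. Since $R'(D)=-\lambda$, we can fix $A>0$ so large that
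\begin{equation}
A\,[R(D-u/A)-R(D)]\le\lambda u+\delta\quad\text{for all }u\in\cU. \label{eq:slope}
\end{equation}
Let $W_u$ be a test channel attaining $R(D-u/A)$, with output law $q_u(\cdot|s)$ and information density $\imath_u$.

For large $n$, put $\ell=n-\lceil A\sqrt n\rceil$. Pass the first $\ell$ source pairs independently through $W$ to obtain $Y_1,\dots,Y_\ell$. For each $u$, extend \emph{this same prefix} to a word $Y^n(u)$ by passing the remaining pairs independently through $W_u$. These words fit Lemma~\ref{lem:ach}, with
\[
\nu_u(\cdot|s^n)=\prod_{i\le\ell}q(\cdot|s_i)\prod_{i>\ell}q_u(\cdot|s_i),\qquad
\log f_u=\sum_{i\le\ell}\imath(x_i;y_i|s_i)+\sum_{i>\ell}\imath_u(x_i;y_i|s_i).
\]

\emph{The prefix.} Define
\[
J_n=\frac1{\sqrt n}\sum_{i\le\ell}\big(j(X_i,S_i)-R(D)\big),\qquad
T_n=\frac1{\sqrt n}\sum_{i\le\ell}\big(d(X_i,Y_i)-\bar D\big).
\]
From $\bar D\le D$ and Lemma~\ref{lem:tilt}(a),
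\begin{equation}
\frac1{\sqrt n}\sum_{i\le\ell}\big(d(X_i,Y_i)-D\big)\le T_n,\qquad
\frac1{\sqrt n}\sum_{i\le\ell}\big(\imath(X_i;Y_i|S_i)-R(D)\big)=J_n-\lambda T_n. \label{eq:head}
\end{equation}
Chebyshev's inequality gives $\Pr[|T_n|>1/\delta]\le v\delta^2$.

\emph{The final segment.} It has $(A+o(1))\sqrt n$ letters. Under $W_u$, the distortion has mean at most $D-u/A$, and $\imath_u$ has mean $R(D-u/A)$. By the weak law of large numbers and \eqref{eq:slope}, with probability tending to one we have, for all of the finitely many $u\in\cU$ at once,
\begin{equation}
\frac1{\sqrt n}\sum_{i>\ell}\big(d(X_i,Y_i(u))-D\big)\le-u+\delta,\qquad
\frac1{\sqrt n}\sum_{i>\ell}\big(\imath_u(X_i;Y_i(u)|S_i)-R(D)\big)\le\lambda u+2\delta. \label{eq:tail}
\end{equation}

\emph{The cancellation.} Suppose that \eqref{eq:tail} holds for all $u$, that $|T_n|\le1/\delta$, and that $J_n\le t$. The interval $[T_n+\delta,\,T_n+2\delta]$ contains some $u\in\cU$. For this $u$, adding \eqref{eq:head} and \eqref{eq:tail} gives
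\begin{align*}
\sqrt n\,\big(d(X^n,Y^n(u))-D\big)&\le T_n-u+\delta\le0,\\
\frac{\log f_u(Y^n(u)|X^n,S^n)-nR(D)}{\sqrt n}&\le J_n+\lambda(u-T_n)+2\delta\le L .
\end{align*}
So the event $E_u$ of Lemma~\ref{lem:ach} occurs, with $a=nR(D)+\sqrt nL$. Apply that lemma with $N=\lceil ne^a\rceil$. By \eqref{eq:clt}, the resulting codes satisfy
\[
\limsup_{n\to\infty}\epsilon_n\le\Pr[G>t]+v\delta^2\le\epsilon .
\]

It remains to bound their size. We have $a\ge0$ for large $n$. This is clear if $R(D)>0$. If $R(D)=0$, then $D$ minimizes $R$, so $\lambda=0$, $j=0$ and $L>L_0=0$. Hence $M_n=|\cU|N\le2n|\cU|e^a$, that is, $\log M_n\le nR(D)+\sqrt nL+O(\log n)$. Thus $L$ is achievable.

\subsubsection{Converse proof of Theorem \ref{thm:dms}}
Suppose that some $L<L_0$ is achievable. Choose $t\in(L,L_0)$ and put $a=nR(D)+\sqrt n\,t$. Then $M_ne^{-a}\to0$. Lemma~\ref{lem:conv} and \eqref{eq:clt} with $\ell=n$ give $\liminf_n\epsilon_n\ge\Pr[G>t]>\epsilon$, a contradiction. \qed

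\subsection{Proof of Theorem \ref{thm:gauss}}\label{sec:proof2}
Section~\ref{sec:proof1} used finiteness of the alphabets only to ensure three things: optimal test channels exist at levels near $D$; properties (a) and (b) hold; and $V$ and $v$ are finite. We verify these, together with the regularity of $D$.

Given $S=s$, the source letter has law $\mathcal N(\mu(s),\sigma^2)$, where $\mu(s)=\sigma_X^2s/(\sigma_X^2+\sigma_Z^2)$. Let $0<\Delta<\sigma^2$. If $\E(X-Y)^2\le\Delta$, the differential entropy of $X$ given $(Y,S)$ is at most $\frac12\log(2\pi e\Delta)$, so $I(X;Y|S)\ge\frac12\log(\sigma^2/\Delta)$. Equality is attained by the usual construction
\[
Y=\mu(S)+Y',\qquad X=Y+Z',
\]
where $S$, $Y'\sim\mathcal N(0,\sigma^2-\Delta)$ and $Z'\sim\mathcal N(0,\Delta)$ are independent. Thus $R(\Delta)=\frac12\log(\sigma^2/\Delta)$, the level $D$ is regular, $\lambda=1/(2D)$ and $\bar D=D$.

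Take $\Delta=D$. By Bayes' rule, $e^{\imath(x;y|s)}$ is the ratio of the $\mathcal N(y,D)$ density to the $\mathcal N(\mu(s),\sigma^2)$ density at $x$. So for all $x,y,s$,
\begin{equation}
\imath(x;y|s)=\Big[R(D)+\frac{(x-\mu(s))^2}{2\sigma^2}-\frac12\Big]+\lambda\big(D-(x-y)^2\big). \label{eq:gauss}
\end{equation}
Exponentiating and integrating against $q(\mathrm dy|s)$ shows that the bracket is $j(x,s)$. This gives (a). By \eqref{eq:gauss}, the expectation in (b) is the integral of the $\mathcal N(y,D)$ density, which equals one. Finally, the square of a standard Gaussian variable has variance $2$, so $V=1/2$ and $v=2D^2$. \qed

\subsection{Proof of Theorem \ref{thm:markov}}\label{sec:proof3}
We use two standard facts about a real function $g$ of a stationary, irreducible, aperiodic finite chain $(\xi_i)$ \cite[Theorems 8.9 and 27.4]{Billingsley}. The covariances $c_k=\cov[g(\xi_1),g(\xi_{1+k})]$ decay geometrically. Also, $n^{-1/2}\sum_{i\le n}(g(\xi_i)-\E g)$ converges in law to $\mathcal N(0,c_0+2\sum_{k\ge1}c_k)$; when this variance is zero, the convergence follows from Chebyshev's inequality. In particular, \eqref{eq:clt} holds with $V_\infty$ in place of $V$ in the definitions of $G$ and $L_0$.

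Pass the chain letter by letter through a fixed test channel, and let $g(X_i,S_i,Y_i)$ be bounded. The covariance of two distinct terms equals the covariance of their conditional means given the chain, and these means are functions of $(X_i,S_i)$. Hence a sum of $k$ consecutive terms has variance $O(k)$.

It follows that $\var[T_n]\le v$ for a constant $v$ that depends only on the chain, $d$ and $W$. It also follows that the weak law behind \eqref{eq:tail} still holds. Lemma~\ref{lem:ach} makes no assumption on the source law, so the achievability proof in Section~\ref{sec:proof1} applies with this $v$.

If $P_{X^n|S^n}=\prod_iP_{X|S}$, then Lemma~\ref{lem:conv} is available, and the converse proof applies as well. \qed

\end{document}
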